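\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\bsig}{\bar{\sigma}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\bbx}{\overline{x}}
\newcommand{\txb}{\widetilde{\mathbf{x}}}
\newcommand{\tsb}{\widetilde{\mathbf{s}}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tPi}{\widetilde{\mathbf{\Pi}}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\algname}{\texttt{SS\_DSGT}}
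\newcommand{\algnamea}{\texttt{ASS\_DSGT}}
\newcommand{\dsgt}{\texttt{DSGT}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\sn}[1]{\left|#1\right|}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{One Short Proof for Both Snap-Shot Decentralized\\ Stochastic Gradient Tracking Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Snap-shot gradient tracking lets $m$ networked agents minimize the average of their smooth, strongly convex objectives with one round of communication per stochastic gradient.
\citet{ye2022} proposed two such methods, \algname\ and its Chebyshev-accelerated version \algnamea.
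The leading terms of their iteration complexity are
$\cO\big(\frac{\bsig^2}{m\mu\varepsilon}+\frac{\sqrt L\bsig}{\mu p\sqrt\varepsilon}\big)$,
where $p$ is the spectral gap of the network for the first method and is of the order of its square root for the second.
The original proof treats the methods separately, through coupled error recursions and, for \algnamea, sums over the whole history.
We obtain both convergence theorems by adding two one-step inequalities.
One describes the network and holds in any seminorm that the mixing step contracts.
The other describes the average iterate and has a negative term that cancels the gradient term of the first.
Acceleration then amounts to a choice of seminorm.
The assumptions, step sizes and averaging weights are the original ones, and the stochastic bounds have smaller constants.
\end{abstract}

\section{Introduction}

We study a network of $m$ agents that seeks the minimizer $x^*$ of
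\begin{equation*}
f(x):=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x):=\EE_{\xi^{(i)}}f_i(x,\xi^{(i)}).
\end{equation*}
Agent $i$ can sample gradients of $f_i$ and can average vectors with its neighbors through a mixing matrix $W$.
The functions are $L$-smooth and $\mu$-strongly convex, the gradient noise has variance at most $\bsig^2$, and $\theta$ denotes the spectral gap of $W$.

Gradient tracking \citep{di2016,nedic2017} removes the bias caused by differences between the $f_i$.
Its stochastic version \dsgt\ \citep{pu2021} reaches accuracy $\varepsilon$ in
\begin{equation*}
\tilde\cO\left(\frac{\bsig^2}{m\mu\varepsilon}+\frac{\sqrt L\bsig}{\mu\theta^{3/2}\sqrt\varepsilon}\right)
\end{equation*}
iterations, up to lower-order terms.
\citet{koloskova2021} improved the second term when the spectrum of $W$ stays away from $-1$, and \citet{acs2026} showed that, for constant step sizes, its worst-case dependence on $\theta$ is sharp.
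\citet{ye2022} changed the algorithm instead, using the snap-shot and loopless Chebyshev techniques of \citet{song2021}.
Their two main theorems give the leading terms
\begin{equation*}
\cO\left(\frac{\bsig^2}{m\mu\varepsilon}+\frac{\sqrt L\bsig}{\mu\theta\sqrt\varepsilon}\right)\ \text{ for \algname},
\qquad
\cO\left(\frac{\bsig^2}{m\mu\varepsilon}+\frac{\sqrt L\bsig}{\mu\sqrt{\theta\varepsilon}}\right)\ \text{ for \algnamea}.
\end{equation*}
A conference version appeared as \citet{di2024}. Our comparisons and statement numbers refer to the arXiv text.

That proof uses nineteen lemmas.
It bounds gradient errors by the consensus error and the function gap, so the error recursions feed back into one another.
The accelerated mixing matrix need not contract the Euclidean consensus error, so \algnamea\ receives a second analysis, with unrolled recursions and auxiliary majorizing sequences.
Such sequences also appear in \citet{song2021} and \citet{huang2024}.
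This raises a question: \textit{can a single one-step argument prove both theorems?}

We give such an argument. It rests on three observations.
\begin{enumerate}
\item If we follow the stored \emph{noisy} gradient, each of the three network errors is bounded by a moving average, and all three averages have the same rate.
Their only outside input is the current stochastic gradient minus the gradient at $x^*$.
This step needs no smoothness, convexity or unbiasedness (Lemma~\ref{lem:net}).
\item Co-coercivity at the \emph{local} iterates puts the noiseless part of that input into the descent inequality, with a negative sign (Lemma~\ref{lem:avg}).
It cancels, so it never has to be estimated.
\item The first step uses no inner product, so it holds in any seminorm.
The accelerated matrix is a contraction in a suitable seminorm, and no second analysis is needed (Theorem~\ref{thm:acc}).
\end{enumerate}
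We also prove the required Chebyshev estimate, so the only result we quote is the textbook inequality~\eqref{eq:coco}.

Several ingredients come from earlier work.
The three-term form of the potential, the estimate for the tracking variable and the weighted telescoping follow \citet{ye2022}, who build on \citet{song2021}.
Using a descent term to pay for stored gradients is standard in variance reduction \citep{defazio2014,kovalev2020}.
Our seminorm is the construction of \citet{rota1960}.
The closest recent analyses concern \dsgt.
\citet{alghunaim2026} and \citet{acs2026} write its disagreement as a linear system driven by the same input as ours.
\citet{alghunaim2026} also avoids unrolling over time-varying networks by changing to a quadratic norm, and then works with coupled recursions.

\section{Notation and Assumptions}

Row $i$ of a matrix $\xb\in\RR^{m\times d}$ belongs to agent $i$ and is written $\xb^{(i)}$.
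A bar denotes the row average, as in $\bbx=\frac1m\one^\top\xb$.
The norm $\norm{\cdot}$ is the Euclidean or Frobenius norm, and $\bPi=I-\frac1m\one\one^\top$, so that $\bPi\xb=\xb-\one\bbx$.
The matrices $\nabla F(\xb)$ and $\nabla F(\xb,\xi)$ have rows $\nabla f_i(\xb^{(i)})$ and $\nabla f_i(\xb^{(i)},\xi^{(i)})$.
We put $\gb^*=\nabla F(\one x^*)$, whose row average is zero.

The setting is that of \citet{ye2022}. All samples, coin flips and mixing matrices are drawn independently.

\begin{assumption}\label{ass:noise}
For every $\xb$, we have $\EE\,\nabla F(\xb,\xi)=\nabla F(\xb)$ and $\EE\norm{\nabla F(\xb,\xi)-\nabla F(\xb)}^2\le m\bsig^2$.
\end{assumption}

\begin{assumption}\label{ass:f}
There are $0<\mu\le L$ such that $D_i(y,x):=f_i(y)-f_i(x)-\dotprod{\nabla f_i(x),y-x}$ satisfies
$\frac\mu2\norm{y-x}^2\le D_i(y,x)\le\frac L2\norm{y-x}^2$ for all $i$, $x$ and $y$.
\end{assumption}

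By \citet[Theorem 2.1.5]{nesterov2004}, Assumption~\ref{ass:f} implies that $\nabla f_i$ is $L$-Lipschitz and that
\begin{equation}\label{eq:coco}
D_i(y,x)\ge\frac1{2L}\norm{\nabla f_i(y)-\nabla f_i(x)}^2 .
\end{equation}

\begin{assumption}\label{ass:mix}
The possibly random mixing matrices $W_t$ are symmetric and doubly stochastic. For some $\theta\in(0,1]$, they satisfy
$\EE\norm{\bPi W_t\xb}^2\le(1-\theta)^2\norm{\bPi\xb}^2$ for every $\xb$.
\end{assumption}

For a fixed matrix $W$ we take $\theta=1-\lambda_2(W)$, where $\lambda_2(W)<1$ is the second largest eigenvalue modulus.

\section{Snap-Shot Decentralized Stochastic Gradient Tracking}\label{sec:ss}

We write the method in a form that includes its accelerated version, and then analyze that form.

\subsection{Algorithm Description}

A \emph{state} is a vertical stack of $m\times d$ blocks: one block for \algname\ and two for \algnamea.
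We write $\ab_\#$ for the state whose blocks all equal $\ab$, and $\tPi$ for the map that applies $\bPi$ to each block.
In Algorithm~\ref{alg:ss}, $\qb_t$ is the snap-shot point and $\hb_t$ is the stochastic gradient stored there, which \citet{ye2022} denote by $\nabla F(\qb_t,\xi_\tau)$.
The method \algname\ is the case of one block, $M_t=W_t$ and $p=\theta$. For it, the tildes and the sign $\#$ can be ignored.

\begin{algorithm}[ht]
\caption{Snap-shot stochastic gradient tracking with mixing matrices $M_t$}
\label{alg:ss}
\begin{algorithmic}
\STATE \textbf{Input:} starting point $x_0$, probability $p\in(0,1]$, step sizes $\eta_t>0$.
\STATE \textbf{Initialization:} $\qb_0=\one x_0$, $\hb_0=\nabla F(\qb_0,\xi_0)$, $\txb_0=(\qb_0)_\#$, $\tsb_0=(\hb_0)_\#$.
\FOR{$t=0,1,2,\dots$}
\STATE Let $\xb_t$ be the first block of $\txb_t$. Compute $\gb_t=\nabla F(\xb_t,\xi_t)$ and $\ub_t=(\gb_t-\hb_t)_\#$.
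\STATE Draw $\zeta_t\sim\mathrm{Bernoulli}(p)$ and set
\[
\txb_{t+1}=M_t\big(\txb_t-\eta_t(\tsb_t+\ub_t)\big),\qquad
\tsb_{t+1}=M_t\tsb_t+\zeta_t\ub_t .
\]
\STATE Set $(\qb_{t+1},\hb_{t+1})$ to $(\xb_t,\gb_t)$ if $\zeta_t=1$, and to $(\qb_t,\hb_t)$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis uses only the following properties of $M_t$.

\begin{definition}\label{def:mix}
The matrices $M_t$ are \emph{$p$-mixing} for a seminorm $\sn{\cdot}$ on states, which may take the value $+\infty$, if the following hold.
\begin{itemize}
\item[(a)] If all blocks of $\zb$ have the same row average, then all blocks of $M_t\zb$ have that row average.
\item[(b)] For every state $\zb$ and every $\ab\in\RR^{m\times d}$,
\begin{equation}\label{eq:mix}
\|\tPi\zb\|\le\sn{\zb},\qquad
\sn{\ab_\#}^2\le14\norm{\bPi\ab}^2,\qquad
\EE\sn{M_t\zb}^2\le(1-p)^2\sn{\zb}^2 .
\end{equation}
\end{itemize}
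\end{definition}

Under Assumption~\ref{ass:mix}, the matrices $W_t$ are $\theta$-mixing for $\sn{\zb}=\norm{\bPi\zb}$. The factor $14$ leaves room for Section~\ref{sec:acc}.

By (a) and induction, every block of $\tsb_t$ has row average $\overline h_t$, since both averages change by $\zeta_t(\overline g_t-\overline h_t)$.
Every block of $\tsb_t+\ub_t$ therefore has row average $\overline g_t$.
Using (a) again, the blocks of $\txb_t$ share one row average, and it obeys
\begin{equation}\label{eq:mean}
\bbx_{t+1}=\bbx_t-\eta_t\overline g_t .
\end{equation}

\subsection{Convergence Analysis}

Throughout this subsection, Assumptions~\ref{ass:noise} and~\ref{ass:f} hold and the $M_t$ are $p$-mixing.
All expectations below are then finite, by induction on $t$. Define
\begin{equation*}
G_t=\norm{\nabla F(\xb_t)-\gb^*}^2,\qquad
\Phi_t=\sn{\txb_t}^2+\frac{\eta_t^2}{p^2}\Big(4\sn{\tsb_t}^2+384\norm{\hb_t-\gb^*}^2\Big).
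\end{equation*}
Let $\Psi_t$ be the same expression as $\Phi_t$ with $\nabla F(\qb_t)$ in place of $\hb_t$.
The weights $4$ and $384$ are chosen to reproduce the original statement (see Remark~\ref{rem:ss}).

The first lemma controls the network and the second controls the average. Both are proved in Appendix~\ref{app:ss}.

\begin{lemma}\label{lem:net}
If $\eta_{t+1}\le\eta_t$, then
\begin{equation*}
\EE\,\Phi_{t+1}\le\EE\left[\Big(1-\frac p4\Big)\Phi_t-\frac{3p}4\norm{\bPi\xb_t}^2+\frac{664\eta_t^2}{p}\big(G_t+m\bsig^2\big)\right].
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem:avg}
With $e_t=\EE f(\bbx_t)-f(x^*)\ge0$,
\begin{align*}
\EE\norm{\bbx_{t+1}-x^*}^2\le{}&\EE\left[\Big(1-\frac{\mu\eta_t}2\Big)\norm{\bbx_t-x^*}^2+\frac{L\eta_t}m\norm{\bPi\xb_t}^2-\Big(\frac{\eta_t}{2L}-\eta_t^2\Big)\frac{G_t}m\right]\\
&-2\eta_te_t+\frac{\eta_t^2\bsig^2}m .
\end{align*}
\end{lemma}

For small steps, each of $\norm{\bPi\xb_t}^2$ and $G_t$ has opposite signs in the two lemmas. Adding the lemmas removes both and gives the main result.

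\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:noise} and~\ref{ass:f} hold, and run Algorithm~\ref{alg:ss} with $p$-mixing matrices and $\eta_0\le\frac p{192L}$.
Fix $c\in[\frac1{144},\frac18]$, put $R_t=\EE\big[\norm{\bbx_t-x^*}^2+\frac cm\Psi_t\big]$, and let $T\ge1$.
\begin{itemize}
\item If $\bsig=0$ and $\eta_t\equiv\eta_0$, then
\begin{equation}\label{eq:det}
R_T\le\exp(-\mu\eta_0T/2)\,R_0 .
\end{equation}
\item For any $\bsig\ge0$, let $\beta=L\eta_0/6$ and
\[
\eta_t=\frac{6\beta}{L+\beta\mu t},\qquad
\omega_t=\frac{\eta_t}{\eta_0}\exp\Big(\frac\mu2\sum_{i=0}^t\eta_i\Big),\qquad
S_T=\sum_{t=0}^T\omega_t .
\]
Then
\begin{equation}\label{eq:sto}
\frac1{S_T}\sum_{t=0}^T\omega_t\big(\EE f(\bbx_t)-f(x^*)\big)
\le\frac{7\bsig^2}{m\mu T}+\frac{49000\,L\bsig^2}{\mu^2p^2T^2}+\frac{L^3R_0}{4\beta^3\mu^2T^3}.
\end{equation}
\end{itemize}
In particular, under Assumptions~\ref{ass:noise}--\ref{ass:mix} both bounds hold for \algname\ with $p=\theta$.
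\end{theorem}

\begin{proof}
Take any non-increasing sequence with $\frac{4L\eta_t}{3p}\le c_t\le\frac18$, and let $V_t=\EE\big[\norm{\bbx_t-x^*}^2+\frac{c_t}m\Phi_t\big]$.
Add $c_t/m$ times Lemma~\ref{lem:net} to Lemma~\ref{lem:avg}.
The coefficients of $\norm{\bPi\xb_t}^2/m$ and $G_t/m$ are
\[
L\eta_t-\frac{3pc_t}4\le0
\qquad\text{and}\qquad
\frac{664c_t\eta_t^2}p+\eta_t^2-\frac{\eta_t}{2L}\le\eta_t\Big(\frac{84\eta_t}p-\frac1{2L}\Big)\le0 .
\]
Since $1-p/4\le1-\mu\eta_t/2\le\exp(-\mu\eta_t/2)$, we are left with
\begin{equation}\label{eq:step}
V_{t+1}\le\exp(-\mu\eta_t/2)\,V_t-2\eta_te_t+\eta_t^2\bsig^2\Big(\frac1m+\frac{664c_t}p\Big).
\end{equation}
If $\bsig=0$, then $\Phi_t=\Psi_t$, and the choice $c_t\equiv c$ gives Eq.~\eqref{eq:det}.

For Eq.~\eqref{eq:sto}, choose $c_t=\frac{4L\eta_t}{3p}\le\frac1{144}$.
After multiplication by $\omega_t/(2\eta_t)$, Eq.~\eqref{eq:step} telescopes to
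\begin{equation}\label{eq:tel}
\sum_{t=0}^T\omega_te_t\le\frac{V_0}{2\eta_0}+\bsig^2\sum_{t=0}^T\omega_t\Big(\frac{\eta_t}{2m}+\frac{443L\eta_t^2}{p^2}\Big).
\end{equation}
Here $V_0\le R_0+512L\eta_0^3\bsig^2/p^3$, because $\EE\norm{\hb_0-\gb^*}^2\le G_0+m\bsig^2$.

It remains to evaluate the weights.
Put $b=\frac L{\beta\mu}\ge\frac{1152}p$ and $n_t=b+t$.
Then $\eta_t=\frac6{\mu n_t}$ and $\omega_t=\frac b{n_t}\exp\big(3\sum_{i=0}^t\frac1{n_i}\big)$.
Comparison with an integral gives $0\le\sum_{i=0}^t\frac1{n_i}-\log\frac{n_t}b\le\frac1b$, and hence
$n_t^2\le b^2\omega_t\le1.01\,n_t^2$.
With $N=\sum_{t=0}^Tn_t^2$, Eq.~\eqref{eq:tel} yields
\[
\frac1{S_T}\sum_{t=0}^T\omega_te_t\le\frac1N\left(\frac{3.03\,\bsig^2}{m\mu}\sum_{t=0}^Tn_t
+\frac{L\bsig^2}{\mu^2p^2}\Big(16108\,(T+1)+\frac{9216}p\Big)+\frac{\mu b^3R_0}{12}\right).
\]
The mean of the $n_t$ is at least $T/2$, so $N\ge\frac T2\sum_tn_t$ by the Cauchy--Schwarz inequality.
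Also $N\ge\sum_t(t^2+2bt)\ge T^2\big(\frac{T+1}3+\frac{1152}p\big)$.
The first bound, applied to the first term, and the second bound, applied to the other two terms, give Eq.~\eqref{eq:sto}.
\end{proof}

\begin{corollary}\label{cor:ss}
Let Assumptions~\ref{ass:noise}--\ref{ass:mix} hold with a fixed $W$. Run \algname\ with $p=1-\lambda_2(W)$ and the step sizes of Theorem~\ref{thm:main}, where $\frac p{768L}\le\eta_0\le\frac p{192L}$.
\begin{itemize}
\item If $\bsig=0$, then $\EE\norm{\bbx_T-x^*}^2\le\varepsilon$ after $T=\cO\big(\frac L{\mu p}\log\frac{R_0}\varepsilon\big)$ iterations.
\item If $\bsig>0$, then $\hat x_T=S_T^{-1}\sum_{t=0}^T\omega_t\bbx_t$ satisfies $\EE f(\hat x_T)-f(x^*)\le\varepsilon$ for
\[
T=\cO\left(\frac{\bsig^2}{m\mu\varepsilon}+\frac{\sqrt L\bsig}{\mu p\sqrt\varepsilon}+\frac L{\mu p}\Big(\frac{\mu R_0}\varepsilon\Big)^{1/3}\right).
\]
\end{itemize}
\end{corollary}

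\begin{proof}
The first claim follows from Eq.~\eqref{eq:det}. For the second, make each term on the right of Eq.~\eqref{eq:sto} at most $\varepsilon/3$ and use the convexity of $f$.
\end{proof}

\begin{remark}\label{rem:ss}
Theorem~1 of \citet{ye2022} is the case $p=\theta$, $c=\frac18$ and $\eta_0=\frac\theta{192L}$, that is, $\beta=\theta/(2^73^2)$.
At this step size $384\eta_0^2/\theta^2=2\eta_0/(L\theta)$, so $\Psi_t$ equals their potential wherever it occurs in the statement, and Eq.~\eqref{eq:det} is exactly their noiseless bound.
Their stochastic bound, with the random quantity $\Psi_0$ read in expectation, is
\[
\frac{24(L+\beta\mu(T+1))^2}{\beta^2\mu^3T^3}\cdot\frac{\bsig^2}m+\frac{2^83^5L\bsig^2}{\mu^2\theta^2T^2}+\frac{2^{24}3^6L^3R_0}{\theta^3\mu^2T^3}.
\]
Eq.~\eqref{eq:sto} is smaller term by term: their first term exceeds $24\bsig^2/(m\mu T)$, $2^83^5=62208$, and $1/(4\beta^3)=2^{19}3^6/\theta^3$.
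\end{remark}

\section{Loopless Chebyshev Acceleration}\label{sec:acc}

For the accelerated method, we only have to check Definition~\ref{def:mix}.

\subsection{Algorithm Description}

As in \citet{ye2022}, acceleration requires one more assumption.

\begin{assumption}\label{ass:psd}
The mixing matrix $W_t\equiv W$ is fixed and positive semi-definite.
\end{assumption}

The method \algnamea\ is Algorithm~\ref{alg:ss} with two blocks, $p=\tth\in(0,1)$ and
\[
M_t\equiv\tW=\begin{bmatrix}(1+\gamma)W&-\gamma W\\ I&\mathbf 0\end{bmatrix}.
\]
\citet{ye2022} specify the parameters $\gamma$ and $\tth$ only through the order of $\tth$ and the estimate
\begin{equation}\label{eq:cheb}
\|\tPi\tW^k\ab_\#\|^2\le\alpha(1-\tth)^{2k}\norm{\bPi\ab}^2
\quad\text{for all $k\ge0$ and $\ab\in\RR^{m\times d}$, where $2\le\alpha\le14$},
\end{equation}
which they take from \citet{song2021}. (The case $k=0$, included here for convenience, only asks that $\alpha\ge2$.)

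\subsection{Convergence Analysis}

Our theorem covers every pair $(\gamma,\tth)$ that satisfies Eq.~\eqref{eq:cheb}.
The next lemma, proved in Appendix~\ref{app:acc}, shows that the parameters of \citet{song2021} form such a pair.

\begin{lemma}\label{lem:cheb}
Under Assumptions~\ref{ass:mix} and~\ref{ass:psd}, let $\delta=\sqrt{1-\lambda_2(W)^2}$, $\gamma=\frac1{1+\delta}$ and $\tth=1-\sqrt\gamma$.
Then Eq.~\eqref{eq:cheb} holds with $\alpha=6$, and $\tth\ge\frac14\sqrt{1-\lambda_2(W)}$.
\end{lemma}

\begin{theorem}\label{thm:acc}
Let Assumptions~\ref{ass:noise}--\ref{ass:psd} hold, and let $(\gamma,\tth)$ satisfy Eq.~\eqref{eq:cheb}.
Then Theorem~\ref{thm:main} applies to \algnamea\ with $p=\tth$ and
\[
\sn{\zb}=\sup_{k\ge0}\,(1-\tth)^{-k}\|\tPi\tW^k\zb\| .
\]
\end{theorem}

\begin{proof}
Property (a) holds because $W$ preserves row averages and $(1+\gamma)-\gamma=1$.
A supremum of seminorms is a seminorm, possibly taking the value $+\infty$.
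The three inequalities in Eq.~\eqref{eq:mix} follow, in order, from the term $k=0$, from Eq.~\eqref{eq:cheb}, and from shifting $k$ by one.
\end{proof}

\begin{corollary}
Under Assumptions~\ref{ass:noise}--\ref{ass:psd}, with the parameters of Lemma~\ref{lem:cheb}, the complexities of Corollary~\ref{cor:ss} hold for \algnamea\ with $p=\tth\ge\frac14\sqrt{1-\lambda_2(W)}$.
\end{corollary}

\begin{remark}
The stochastic part of Theorem~3 of \citet{ye2022} is the case $\eta_0=\frac{\tth}{768L}$, that is, $\beta=\tth/(2^93^2)$.
Its first term has the same form as in Remark~\ref{rem:ss}.
Its other two constants are $2^{20}3^4$ and $2^{28}3^5$, where Eq.~\eqref{eq:sto} has the smaller values $49000$ and $2^{25}3^6$.
Its initial error is $\norm{\bbx_0-x^*}^2+\EE\widetilde\Psi_0/(16m)$, where
\[
\widetilde\Psi_0=\frac{\eta_0^2}{\tth^2}\Big(24\alpha^2\norm{\bPi\hb_0}^2+16(1+8\alpha)G_0\Big),
\quad\text{while}\quad
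\Psi_0\le\frac{\eta_0^2}{\tth^2}\Big(56\norm{\bPi\hb_0}^2+384G_0\Big)\le9\widetilde\Psi_0 .
\]
Thus $R_0$ with $c=\frac1{144}$ is at most their initial error, and Eq.~\eqref{eq:sto} implies their bound.
\end{remark}

\begin{remark}
The noiseless part of that theorem is misprinted.
It repeats the inequality for \algname, with the same symbols, but at a step size $\eta$ four times smaller.
It therefore asserts the factor $\exp(-2\mu\eta T)$, whereas its proof leads to $\exp(-\mu\eta T/2)$.
The printed version is false: for $f_i(x)=\frac12\norm x^2$, $x_0\ne0$ and $T=1$, it reads $(1-\eta)^2+w\le(1+w)\exp(-2\eta)$ with an absolute constant $w>0$, and this fails when the spectral gap, and hence $\eta$, is small.
Eq.~\eqref{eq:det} gives both natural corrections, with the consensus errors measured in $\sn{\cdot}\ge\|\tPi\,\cdot\,\|$.
The step $\tth/(192L)$ gives the printed factor $\exp(-\tth\mu T/(384L))$, and the printed step $\tth/(768L)$ gives the factor from their proof.
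\end{remark}

\begin{remark}
Our argument also avoids two unjustified steps of the original one.
Its Appendices C.2 and D.2 replace $\hb_t$ by $\nabla F(\qb_t)$ in an expected inner product with the iterates, although the iterates depend on the stored sample.
Its Appendix D.2 applies Eq.~\eqref{eq:cheb} to $\tsb_t$, whose two blocks need not be equal.
We never use unbiasedness of $\hb_t$ for $t\ge1$, and the contraction in Eq.~\eqref{eq:mix} holds for every state.
\end{remark}

\section{Conclusion}

The convergence theorems for \algname\ and \algnamea\ are two cases of one statement, which follows by adding a network inequality to a descent inequality.
The stored gradient is treated as an arbitrary matrix, the gradient errors cancel, and loopless Chebyshev acceleration enters only through the seminorm that measures disagreement.

\begin{thebibliography}{99}

\bibitem[Alghunaim(2026)]{alghunaim2026}
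S.~A. Alghunaim.
Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis.
arXiv:2608.16271, 2026.

\bibitem[Alghunaim et~al.(2026)]{acs2026}
S.~A. Alghunaim, H.~Cai, and A.~H. Sayed.
On the spectral dependence of decentralized stochastic gradient tracking.
arXiv:2611.07958, 2026.

\bibitem[Defazio et~al.(2014)]{defazio2014}
A.~Defazio, F.~Bach, and S.~Lacoste-Julien.
SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives.
In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem[Di et~al.(2024)]{di2024}
H.~Di, H.~Ye, X.~Chang, G.~Dai, and I.~W. Tsang.
Double stochasticity gazes faster: Snap-shot decentralized stochastic gradient tracking methods.
In \emph{International Conference on Machine Learning}, PMLR 235:10765--10791, 2024.

\bibitem[Di~Lorenzo and Scutari(2016)]{di2016}
P.~Di~Lorenzo and G.~Scutari.
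NEXT: In-network nonconvex optimization.
\emph{IEEE Transactions on Signal and Information Processing over Networks}, 2(2):120--136, 2016.

\bibitem[Huang et~al.(2024)]{huang2024}
K.~Huang, S.~Pu, and A.~Nedi\'c.
An accelerated distributed stochastic gradient method with momentum.
arXiv:2402.09714, 2024.

\bibitem[Koloskova et~al.(2021)]{koloskova2021}
A.~Koloskova, T.~Lin, and S.~U. Stich.
An improved analysis of gradient tracking for decentralized machine learning.
In \emph{Advances in Neural Information Processing Systems}, 2021.

\bibitem[Kovalev et~al.(2020)]{kovalev2020}
D.~Kovalev, S.~Horv\'ath, and P.~Richt\'arik.
Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop.
In \emph{Algorithmic Learning Theory}, 2020.

\bibitem[Nedi\'c et~al.(2017)]{nedic2017}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi.
Achieving geometric convergence for distributed optimization over time-varying graphs.
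\emph{SIAM Journal on Optimization}, 27(4):2597--2633, 2017.

\bibitem[Nesterov(2004)]{nesterov2004}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem[Pu and Nedi\'c(2021)]{pu2021}
S.~Pu and A.~Nedi\'c.
Distributed stochastic gradient tracking methods.
\emph{Mathematical Programming}, 187:409--457, 2021.

\bibitem[Rota and Strang(1960)]{rota1960}
G.-C. Rota and W.~G. Strang.
A note on the joint spectral radius.
\emph{Indagationes Mathematicae}, 22:379--381, 1960.

\bibitem[Song et~al.(2021)]{song2021}
Z.~Song, L.~Shi, S.~Pu, and M.~Yan.
Optimal gradient tracking for decentralized optimization.
arXiv:2110.05282, 2021.

\bibitem[Ye and Chang(2022)]{ye2022}
H.~Ye and X.~Chang.
Snap-shot decentralized stochastic gradient tracking methods.
arXiv:2212.05273, 2022.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:ss}}\label{app:ss}

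\subsection{Proof of Lemma~\ref{lem:net}}

\begin{proof}
Condition on the past and on $\gb_t$, and let $\EE'$ average over $M_t$ and $\zeta_t$ only.
Put $r=\eta_t/p$, $H=\norm{\hb_t-\gb^*}^2$ and $K=\norm{\gb_t-\gb^*}^2$.
Eq.~\eqref{eq:mix}, the triangle inequality and the convexity of the square give
\begin{align*}
\EE'\sn{\txb_{t+1}}^2&\le\big((1-p)\sn{\txb_t}+pr\sn{\tsb_t+\ub_t}\big)^2
\le(1-p)\sn{\txb_t}^2+2pr^2\big(\sn{\tsb_t}^2+\sn{\ub_t}^2\big),\\
\EE'\sn{\tsb_{t+1}}^2&\le(1+p)\,\EE'\sn{M_t\tsb_t}^2+2p\sn{\ub_t}^2
\le(1-p)\sn{\tsb_t}^2+2p\sn{\ub_t}^2,\\
\EE'\norm{\hb_{t+1}-\gb^*}^2&=(1-p)H+pK .
\end{align*}
Add these with weights $1$, $4r^2$ and $384r^2$.
Since $\eta_{t+1}\le\eta_t$ and $\sn{\ub_t}^2\le14\norm{\gb_t-\hb_t}^2\le28(H+K)$, we get
\[
\EE'\Phi_{t+1}\le(1-p)\Phi_t+pr^2\big(2\sn{\tsb_t}^2+280H\big)+664pr^2K .
\]
The middle term is at most $\frac{3p}4\big(\Phi_t-\sn{\txb_t}^2\big)\le\frac{3p}4\big(\Phi_t-\norm{\bPi\xb_t}^2\big)$.
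Now take full expectations, and use $\EE K\le\EE G_t+m\bsig^2$ from Assumption~\ref{ass:noise}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:avg}}

\begin{proof}
Write $x^i=\xb_t^{(i)}$ and $v=\frac1m\sum_i\nabla f_i(x^i)$.
Since $\gb^*$ has row average zero, Jensen's inequality gives $\norm v^2\le G_t/m$.
Given $\xb_t$, the gradient errors of the agents are independent and centered. Hence Eq.~\eqref{eq:mean} gives
\begin{equation}\label{eq:expand}
\EE\norm{\bbx_{t+1}-x^*}^2\le\EE\left[\norm{\bbx_t-x^*}^2-2\eta_t\dotprod{v,\bbx_t-x^*}+\frac{\eta_t^2}m\big(G_t+\bsig^2\big)\right].
\end{equation}
By the definition of $D_i$,
\[
\dotprod{\nabla f_i(x^i),\bbx_t-x^*}=f_i(\bbx_t)-f_i(x^*)+D_i(x^*,x^i)-D_i(\bbx_t,x^i).
\]
Bound one half of $D_i(x^*,x^i)$ from below by strong convexity and the other half by Eq.~\eqref{eq:coco}.
Bound $D_i(\bbx_t,x^i)$ from above by smoothness.
Averaging over $i$ and using $\frac1m\sum_i\norm{x^i-x^*}^2\ge\norm{\bbx_t-x^*}^2$, we obtain
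\[
\dotprod{v,\bbx_t-x^*}\ge f(\bbx_t)-f(x^*)+\frac\mu4\norm{\bbx_t-x^*}^2+\frac{G_t}{4Lm}-\frac L{2m}\norm{\bPi\xb_t}^2 .
\]
Substituting this into Eq.~\eqref{eq:expand} proves the lemma.
\end{proof}

\section{Proofs for Section~\ref{sec:acc}}\label{app:acc}

\begin{proof}[Proof of Lemma~\ref{lem:cheb}]
The matrices $\tPi$ and $\tW$ commute.
Expand the columns of $\bPi\ab$ in an orthonormal eigenbasis of $W$ on $\one^\perp$.
For an eigenvector $v$ with eigenvalue $\lambda\in[0,\lambda_2(W)]$, we have $\tW^k[v;v]=[y_kv;\,y_{k-1}v]$, where
\[
y_{-1}=y_0=1,\qquad y_{k+1}=(1+\gamma)\lambda y_k-\gamma\lambda y_{k-1}.
\]
Since $(1-\tth)^2=\gamma$, it suffices to show that $y_k^2+y_{k-1}^2\le6\gamma^k$.

Let $Q_k=y_k^2-(1+\gamma)\lambda y_ky_{k-1}+\gamma\lambda y_{k-1}^2$.
Then $Q_0=1-\lambda$, and the recurrence gives the classical Cassini identity
$Q_{k+1}=\gamma\lambda(y_k^2-y_{k+1}y_{k-1})=\gamma\lambda Q_k$.
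Also $\frac{(1+\gamma)^2}{4\gamma}=1+\frac{\delta^2}{4(1+\delta)}\le1+\frac{1-\lambda}2$, because $\delta^2\le2(1-\lambda)$.
Completing the square in $y_{k-1}$ therefore gives
\[
(1-\lambda)\gamma^k\ge Q_k\ge\Big(1-\lambda\frac{(1+\gamma)^2}{4\gamma}\Big)y_k^2\ge\frac{1-\lambda}2\,y_k^2 .
\]
Thus $y_k^2\le2\gamma^k$ for $k\ge0$, and this also holds for $k=-1$.
As $\gamma\ge\frac12$, we conclude that $y_k^2+y_{k-1}^2\le6\gamma^k$.
Finally, $\tth\ge\frac{1-\gamma}2\ge\frac\delta4\ge\frac14\sqrt{1-\lambda_2(W)}$.
\end{proof}

\end{document}
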